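# The Exact Ratio of Sampling Followed by Greedy Selection under Stochastic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic privacy promises each user that her data will be logged with probability at most $r$. The simplest way to keep this promise while optimizing a submodular utility is RandGreedy, which samples users at rate $r$ and runs the greedy algorithm on the sample. We ask how RandGreedy compares with the best procedure that keeps the same promise. For coverage utilities, including the $k$-medoid utility for which it was proposed, we determine its worst-case ratio exactly, for every $r$, as the budget grows. The ratio tends to $1-e^{4/e-1}/4\approx0.5994$ as $r\to0$. For general monotone submodular utilities we find a sharp threshold: the classical factor $1-1/e$ survives sampling if and only if $r\ge(e-2)/(e-1)\approx0.418$. The loss below the threshold is caused by the greedy stage. A different second stage, with the same query complexity, recovers $1-1/e$ for every $r$.

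## 1 Introduction

Singla, Horvitz, Kamar, and White (2014) proposed that an online service should guarantee a bound $r$ on the probability of logging any given user. The service then selects at most $B$ users so as to maximize a submodular utility. Their analysis compares private procedures with the optimum that ignores privacy. In the worst case only a fraction $r$ of that optimum is attainable, so their stronger bounds assume that valuable users have many near-duplicates.

That comparison combines the cost of the promise with the cost of the procedure. A provider that has already made the promise can control only the second. We therefore compare their procedure RandGreedy with the best *private* procedure, and make no assumption about near-duplicates.

Standard tools give a first estimate. For large budgets, the correlation gap (Calinescu et al. 2007; Agrawal et al. 2010) shows that the best feasible subset of the sample retains about $1-1/e$ of the private optimum. Greedy selection loses another such factor (Nemhauser, Wolsey, and Fisher 1978), leaving $(1-1/e)^2\approx0.40$. For small $r$, the round-by-round argument of Mirzasoleiman et al. (2015) leads to about $0.468$ for a variant that draws a fresh batch in each round. Continuous greedy with pipage rounding reaches $1-1/e-\varepsilon$ (Calinescu et al. 2011), but evaluates the utility on the entire population. Greedy selection on a random subset has also been studied in distributed and online optimization (Barbosa et al. 2015; Mirrokni and Zadimoghaddam 2015; Kesselheim and Tönnis 2017), where the benchmark is a single optimal set. We know of no earlier tight analysis against an optimal distribution with bounded marginals.

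This paper contributes:

- The exact large-budget ratio of RandGreedy on coverage and $k$-medoid utilities, for every privacy risk.
- The exact range of privacy risks for which RandGreedy achieves $1-1/e$ on all monotone submodular utilities, and a ratio above $0.534$ outside that range.
- A replacement for the greedy stage that, as $r\to0$, is optimal at every budget among all ways of selecting from the sample.

## 2 Problem Overview

### Users and Utilities

Let $W$ be a finite set of users, $r\in(0,1)$ the privacy risk, and $B$ an integer budget with $2\le B\le r|W|$. The utility $f:2^W\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(w\mid S)=f(S\cup\{w\})-f(S)$.

A *coverage utility* is given by finitely many points $p$, each with a weight $a_p>0$ and a set $C_p\subseteq W$ of users that cover it. Its value $f(S)$ is the total weight covered by $S$. The running example of Singla et al. is the *$k$-medoid utility*

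$$f(S)=\frac1{|W|}\sum_{w\in W}\big(D(w,X)-D(w,S\cup X)\big),\tag{1}$$

where $D$ is a metric and $X$ is a set of reference locations. This is a coverage utility, since the term for $w$ equals $\int_0^{D(w,X)}\mathbf 1[D(w,S)\le y]\,dy$.

### The Private Optimum

A *private lottery* is a random set $O\subseteq W$ with $|O|\le B$ and $\Pr[w\in O]\le r$ for all $w$. Our benchmark is

$$\mathrm{OPT}_r=\max\{\mathbb E f(O): O\text{ is a private lottery}\}.$$

## 3 Selective Sampling Procedures

Both procedures below draw a sample $\widetilde W$ that contains each user independently with probability $r$. This is the sampling model used in the proof of Theorem 2 of Singla et al. Both return a subset of $\widetilde W$, so both are private.

### Sampling and Greedy Selection: RandGreedy

Starting from $S=\emptyset$, add the user of $\widetilde W\setminus S$ with the largest gain $f(w\mid S)$. Repeat until $|S|=B$ or the sample is exhausted. Ties are broken by an arbitrary fixed order on $W$.

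### Sampling and Ladder Selection: RandLadder

This procedure maintains one candidate for each size. That device comes from the random-order streaming algorithm of Liu et al. (2021), which builds on Agrawal, Shadravan, and Stein (2019).

1. For each $w\in\widetilde W$ independently, make $j\ge1$ copies with probability $e^{-r}r^{j-1}/j!$, and no copies with the remaining probability.
2. Set $L_0=\dots=L_B=\emptyset$ and scan the copies in uniformly random order.
3. On a copy of $w$, for $i=B,\dots,1$, replace $L_i$ by $L_{i-1}\cup\{w\}$ if this increases $f(L_i)$.
4. Return the best $L_i$.

Like RandGreedy, it uses $O(Br|W|)$ evaluations of $f$ in expectation, all on subsets of the sample.

## 4 Performance Analysis

All proofs are in the appendices. The constant in $O(\sqrt{\log B/B})$ is absolute.

### General Case

Define

$$r^*=\frac{e-2}{e-1},\qquad \underline c(r)=1-\frac1e-\frac1e\max\Big\{0,\;1-\frac{2-r}{e(1-r)}\Big\}.$$

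Then $\underline c(r)=1-1/e$ for $r\ge r^*$, and $\underline c(r)\ge1-2/e+2/e^2>0.534$ for all $r$.

**Theorem 1.** *For every monotone submodular utility,*
$$\mathbb E f(\mathrm{RandGreedy})\ge\big(\underline c(r)-O(\sqrt{\log B/B})\big)\,\mathrm{OPT}_r.$$

### Coverage and $k$-Medoid Utilities

The exact ratio comes from a piecewise linear differential equation.

**Definition 1.** Define a continuous function $Q$ and a right-continuous step function $b$ on $[0,1]$ by
$$Q(0)=0,\qquad b(0)=1,\qquad Q'=1-bQ,$$
where $b$ drops by $r$ whenever $Q$ reaches $1/(1+b-r)$. Set
$$c(r)=1-\exp\Big(-\int_0^1b(t)\,dt\Big).$$

**Lemma 1.** *The function $b$ is positive, $Q$ is increasing, and:*

1. *$c(r)=1-1/e$ for $r\ge r^*$, and $c(r)<1-1/e$ for $r<r^*$.*
2. *$\inf_r c(r)=\lim_{r\to0}c(r)=1-e^{4/e-1}/4$.*
3. *$Q(t)\ge tQ(1)$ for all $t\in[0,1]$.*

**Theorem 2.** *Fix $r\in(0,1)$.*

*(a) For every coverage utility,*
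$$\mathbb E f(\mathrm{RandGreedy})\ge\big(c(r)-O(\sqrt{\log B/B})\big)\,\mathrm{OPT}_r.$$

*(b) For every $\varepsilon>0$ and all sufficiently large $B$, there is a $k$-medoid utility with $\mathrm{OPT}_r>0$ such that, under every tie-breaking order,*
$$\mathbb E f(\mathrm{RandGreedy})\le(c(r)+\varepsilon)\,\mathrm{OPT}_r.$$

Theorem 1, Theorem 2(b) and Lemma 1 together give the threshold.

**Corollary 1.** *The worst-case ratio of RandGreedy over monotone submodular utilities tends to $1-1/e$ as $B\to\infty$ if and only if $r\ge(e-2)/(e-1)$.*

The loss arises as follows. Greedy first takes every sampled member of a small group of highly valuable users. The unsampled members remain valuable, and the optimal lottery still uses them, but they are unavailable to Greedy. The available users therefore understate the remaining opportunity, and Greedy spends the rest of its budget on decoys.

### The Best Use of the Sample

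Let $N$ be Poisson with mean $B$, and put $\kappa_B=1-\mathbb E\,(1-1/B)^{\min(N,B)}$.

**Theorem 3.** *For every $r$, $B$ and monotone submodular utility,*
$$\mathbb E f(\mathrm{RandLadder})\ge\kappa_B\,\mathrm{OPT}_r,\qquad\text{and}\qquad\kappa_B\ge1-\frac1e-\frac1{e\sqrt{2\pi B}}.$$
*For fixed $B$ and $r\to0$, no procedure that returns at most $B$ users of $\widetilde W$ guarantees more than $\kappa_B+o(1)$, even for coverage utilities and with unlimited computation.*

| Privacy risk | RandGreedy, coverage (exact) | RandGreedy, general (lower bound) | RandLadder, general (lower bound) |
|---|---|---|---|
| $r\ge r^*$ | 0.632 | 0.632 | 0.632 |
| $r=1/3$ | 0.622 | 0.603 | 0.632 |
| $r=1/10$ | 0.607 | 0.550 | 0.632 |
| $r\to0$ | 0.599 | 0.535 | 0.632 |

*Table 1: Ratios to $\mathrm{OPT}_r$ as $B\to\infty$, rounded to three places.*

## 5 Discussion

For large budgets, RandGreedy obtains more than half of the best private utility at every privacy risk. At the small risks that motivate stochastic privacy, however, greedy selection makes provably suboptimal use of the sample.

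Several questions remain open. For $r<r^*$ and general submodular utilities, we have only located the ratio between $\underline c(r)$ and $c(r)$. Our tight instances use a non-Euclidean metric, so geographic instances may admit a better ratio. Finally, Theorems 1 and 2 are asymptotic in $B$ and do not determine the ratio at small budgets.

## Appendix A: Proof of Lemma 1

While $0<b\le1$ and $0<Q<1$, we have $0<Q'<1$. So $Q$ increases and $Q(t)<t$ for $t>0$. A drop of $b$ to a value $z$ occurs at $Q=1/(1+z)<1$, which forces $z>0$. Hence $b$ stays positive and drops finitely often.

*Part 1.* Until the first drop, $Q=1-e^{-t}$. This reaches $1/(2-r)$ at time $\ln\frac{2-r}{1-r}$, which is at least $1$ exactly when $r\ge r^*$. This proves part 1. For later use, put
$$\tau=\min\Big\{1,\ \ln\frac{2-r}{1-r}\Big\}.$$

*Part 2.* The drop rule gives $(1+b-r)Q<1$ at all times, and $(1+b)Q\ge1$ from the first drop on. With $h(Q)=\min\{1,1/Q-1\}$ and $h(0)=1$, it follows that $h(Q)\le b\le h(Q)+r$. Therefore
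$$\max\{1-Q,Q\}-r\le Q'\le\max\{1-Q,Q\}.$$
The solution of $Q_0'=\max\{1-Q_0,Q_0\}$ with $Q_0(0)=0$ is $1-e^{-t}$ up to time $\ln2$, and $e^t/4$ afterwards. By comparison and Grönwall's inequality, $Q\le Q_0$, and $Q\to Q_0$ uniformly as $r\to0$.

Since $h$ is continuous and nonincreasing, $b\ge h(Q_0)$ and $b\to h(Q_0)=\min\{1,4e^{-t}-1\}$. The integral of this limit over $[0,1]$ is $2\ln2+1-4/e$, which gives part 2.

*Part 3.* On $(\tau,1)$ we have $Q'=1-bQ\le Q$. So $Q(t)\ge e^{t-1}Q(1)\ge tQ(1)$ for $t\in[\tau,1]$. On $[0,\tau]$ the function $Q$ is concave, so $Q(t)\ge(t/\tau)Q(\tau)\ge tQ(1)$. ∎

## Appendix B: A Clock for RandGreedy

We reveal the sampling coins only when they are needed, as in Feldman, Harshaw, and Karbasi (2017). Fix an integer $T\ge1$. Add $T$ null users, who always have gain zero and come last in the tie-breaking order. Let $S_0=\emptyset$, and let $U_0$ be the set of all users.

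At step $n=1,\dots,T$, let $u_n\in U_{n-1}$ be the user with the largest gain $g_n=f(u_n\mid S_{n-1})$. Remove her to form $U_n$, and flip her coin. With probability $r$ set $S_n=S_{n-1}\cup\{u_n\}$, and otherwise set $S_n=S_{n-1}$. Apart from null users, the accepted users are the successive greedy choices on $\widetilde W$.

Call a random set $O$ *admissible* if its marginals $x_w=\Pr[w\in O]$ satisfy $x_w\le r$ and $\sum_wx_w<rT$. Fix such a set, write $x_n=x_{u_n}$, and define
$$\beta_n=rT-\sum_{i\le n}x_i,\qquad t_n=\frac{\sum_{i\le n}(r-x_i)}{\beta_n},\qquad\psi_n=\sum_{w\in U_n}x_wf(w\mid S_n).$$
Then $\beta_n>0$ and $0=t_0\le t_1\le\dots\le t_T=1$. The clock $t_n$ compares the probability spent outside the benchmark with the benchmark mass that remains. Note that $u_n$, $g_n$, $x_n$ and $t_n$ are all determined before the $n$th coin is flipped.

**Lemma 2.** *For every nonnegative nondecreasing function $\lambda$ on $[0,1]$,*
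$$\psi_{n-1}\int_{t_{n-1}}^{t_n}\lambda\ \le\ g_n\,\lambda(t_n)\,(r-x_n+t_nx_n).$$

*Proof.* The choice of $u_n$ gives $\psi_{n-1}\le\beta_{n-1}g_n$. From $t_n\beta_n-t_{n-1}\beta_{n-1}=r-x_n$ and $\beta_n=\beta_{n-1}-x_n$ we get
$$(t_n-t_{n-1})\beta_{n-1}=r-x_n+t_nx_n.$$
Finally, the integral is at most $\lambda(t_n)(t_n-t_{n-1})$. ∎

**Lemma 3.** *Let $a\in[0,1]$. Suppose $\mathbb Ef(S_T)\ge a\,\mathbb Ef(O)$ for every $T$ and every admissible $O$. Then $\mathbb Ef(\mathrm{RandGreedy})\ge(a-O(\sqrt{\log B/B}))\,\mathrm{OPT}_r$.*

*Proof.* We may assume that $B$ is large. Take $T=\lfloor(B-1-2\sqrt{B\ln B})/r\rfloor$. Running an optimal lottery with any probability below $rT/B$, and otherwise returning $\emptyset$, gives an admissible set. Hence
$$\mathbb Ef(S_T)\ge a\,(rT/B)\,\mathrm{OPT}_r.$$

Let $G$ be the utility of RandGreedy. Let $g$ be the gain of the first accepted user, or $0$ if there is none. Then $g\le G$, and all later gains are at most $g$. So
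$$f(S_T)\le G+g\,(|S_T|-B)_+.$$
The step of the first acceptance determines $g$. Conditioned on that step, $|S_T|-1$ is stochastically dominated by $Z\sim\mathrm{Bin}(T,r)$.

Put $s=\sqrt{\ln B/B}$. Then $\mathbb Ee^{s(Z-rT)}\le e^{Bs^2}=B$. Using $y_+\le e^{sy}/s$,
$$\mathbb E(Z+1-B)_+\le\frac Bs\,e^{-2s\sqrt{B\ln B}}=\frac1{\sqrt{B\ln B}}.$$
Thus $\mathbb Ef(S_T)\le(1+1/\sqrt{B\ln B})\,\mathbb EG$. Since $rT\ge B-2-2\sqrt{B\ln B}$, the lemma follows. ∎

## Appendix C: Proof of Theorem 1

We use the correlation gap (Calinescu et al. 2007; Agrawal et al. 2010). It states that if $f$ is nonnegative, monotone and submodular, $O$ is any random set, and $Y$ has the same marginals as $O$ but independent coordinates, then $\mathbb Ef(Y)\ge(1-1/e)\,\mathbb Ef(O)$.

Fix an admissible $O$ and let $V=\mathbb Ef(O)$. Define two processes:

- $A_n$ is the sum of $x_ig_i$ over the steps $i\le n$ at which $u_i$ was rejected.
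- $P_n$ is the expectation of $f(S_n\cup Y)$ over a fresh set $Y$ that contains each $w\in U_n$ independently with probability $x_w$.

Step $n$ raises the inclusion probability of $u_n$ from $x_n$ to $r$, so $P_n$ is a submartingale. The correlation gap gives $P_0\ge(1-1/e)V$.

By submodularity, $V\le f(S_n)+\sum_wx_wf(w\mid S_n)$. In this sum, accepted users contribute zero and rejected users contribute at most $A_n$. Similarly $P_n\le f(S_n)+\psi_n$. Hence
$$\psi_n\ge V-A_n-f(S_n),\qquad\psi_n\ge P_n-f(S_n).\tag{2}$$

With $\tau$ as in Appendix A, let
$$\lambda(t)=e^{t-1},\qquad\alpha(t)=\int_{\min(t,\tau)}^{\tau}\lambda,\qquad\gamma(t)=\int_{\max(t,\tau)}^1\lambda.$$
We claim that
$$(1-r)\alpha(t)\le(1-t)\lambda(t).\tag{3}$$
This is trivial for $t\ge\tau$. For $t\le\tau$ it reads $(1-r)(e^{\tau-t}-1)\le1-t$. That holds at $t=0$ and at $t=\tau$, and so in between by convexity.

Consider the potential
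$$\Psi_n=\lambda(t_n)f(S_n)+\alpha(t_n)(V-A_n)+\gamma(t_n)P_n.$$
We pass from $\Psi_{n-1}$ to $\Psi_n$ in two moves.

First, advance the clock from $t_{n-1}$ to $t_n$ with everything else fixed. The derivative in $t$ is $\lambda(t)\,[f(S_{n-1})-V+A_{n-1}]$ for $t<\tau$, and $\lambda(t)\,[f(S_{n-1})-P_{n-1}]$ for $t>\tau$. By (2), the potential falls by at most $\psi_{n-1}\int_{t_{n-1}}^{t_n}\lambda$.

Second, flip the coin. By (3), the expected increase is at least
$$\lambda(t_n)rg_n-\alpha(t_n)(1-r)x_ng_n\ \ge\ g_n\lambda(t_n)(r-x_n+t_nx_n).$$

By Lemma 2, $\Psi_n$ is a submartingale. Since $\alpha(0)+\gamma(0)=1-1/e$ and $\gamma(0)=1-e^{\tau-1}$,
$$\mathbb Ef(S_T)=\mathbb E\Psi_T\ge\Psi_0\ge\big(\alpha(0)+(1-1/e)\gamma(0)\big)V=\underline c(r)\,V.$$
Lemma 3 completes the proof. ∎

## Appendix D: Proof of Theorem 2

In this appendix let
$$\lambda(t)=\exp\Big(-\int_t^1b\Big),\qquad M(t)=\int_0^t\lambda.$$
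Then $\lambda'=b\lambda$, $\lambda(1)=1$ and $\lambda(0)=1-c(r)$. Also $M=\lambda Q$, because $M/\lambda$ solves the equation that defines $Q$.

### Part (a): The Guarantee

For $z\in\mathbb R$ and $t\in[0,1]$, define
$$J(z,t)=\max_{\sigma\in[t,1]}\big[\lambda(\sigma)-z\,(M(\sigma)-M(t))\big].$$
We will charge $J(z,t)$ per unit of weight to an uncovered point whose unexamined covering users have benchmark mass $z$.

**Lemma 4.**

1. *$J(z,1)=1$, and $J(z,0)\le1-c(r)\min\{1,z\}$ for $z\ge0$.*
2. *$J(z,t')\le J(z,t)+z\,(M(t')-M(t))$ for $t\le t'$.*
3. *$J(z,t)-(1-r)J(z-x,t)\ge\lambda(t)(r-x+tx)$ for $0\le x\le r$.*

*Proof.* The function $J$ is convex and nonincreasing in $z$. The expression being maximized has derivative $\lambda(\sigma)(b(\sigma)-z)$ in $\sigma$. So $J(0,0)=1$ and $J(1,0)=\lambda(0)$, which gives part 1. Part 2 holds because $[t',1]\subseteq[t,1]$.

In part 3, the left side is concave in $x$ and the right side is affine, so it suffices to check $x=0$ and $x=r$. The case $x=0$ follows from $J(z,t)\ge\lambda(t)$. After a shift of $z$, the case $x=r$ reads
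$$J(z+r,t)-(1-r)J(z,t)\ge rt\lambda(t)\qquad\text{for all }z\in\mathbb R.\tag{4}$$

Let $z$ lie on the grid $1+r\mathbb Z$, which contains all values of $b$. Let $\sigma$ be the first time in $[t,1]$ with $b(\sigma)\le z$, or $\sigma=1$ if there is none. Since $b$ is nonincreasing, this $\sigma$ is a maximizer for every argument in $[z,z+r]$. Hence $J(\cdot,t)$ is affine between grid points, and it suffices to prove (4) on the grid. There its left side equals $rE$, where
$$E=\lambda(\sigma)-(1+z)(M(\sigma)-M(t)).$$
There are three cases.

- If $b(t)\le z$, then $\sigma=t$ and $E=\lambda(t)$.
- If $b$ drops to $z$ at a time $\sigma>t$, then $1+z=1/Q(\sigma)$. So $E=M(t)/Q(\sigma)\ge M(t)/Q(1)$.
- If $b(1)>z$, then $\sigma=1$ and $1+z\le1+b(1)-r<1/Q(1)$. Since $M(1)=Q(1)$, again $E\ge M(t)/Q(1)$.

By Lemma 1, $M(t)/Q(1)=\lambda(t)Q(t)/Q(1)\ge t\lambda(t)$. This proves (4). ∎

Fix an admissible $O$. For each point $p$ let $z_{p,n}=\sum_{w\in C_p\cap U_n}x_w$, and define
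$$\Phi_n=\sum_{p\text{ not covered by }S_n}a_p\,J(z_{p,n},t_n).$$
For a coverage utility, $\psi_n$ is the sum of $a_pz_{p,n}$ over the uncovered points. So by part 2 of Lemma 4, advancing the clock from $t_{n-1}$ to $t_n$ increases the potential by at most $\psi_{n-1}\int_{t_{n-1}}^{t_n}\lambda$.

Now remove $u_n$ and flip her coin. Only uncovered points $p$ with $u_n\in C_p$ are affected, and their total weight is $g_n$. With probability $r$ they leave the sum. Otherwise each of their masses falls by $x_n$. By part 3, the expected decrease is at least $g_n\lambda(t_n)(r-x_n+t_nx_n)$.

By Lemma 2, $\Phi_n$ is a supermartingale. Part 1 and a union bound now give
$$\mathbb Ef(S_T)=\sum_pa_p-\mathbb E\Phi_T\ \ge\ \sum_pa_p-\Phi_0\ \ge\ c(r)\sum_pa_p\min\{1,z_{p,0}\}\ \ge\ c(r)\,\mathbb Ef(O).$$
Lemma 3 proves part (a). ∎

### Part (b): A Matching Instance

We build a coverage instance and then embed it in (1). Fix $r$ and $\eta>0$. All asymptotics are for $B\to\infty$ and are uniform in the indices below.

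**An identity.** Write $b(t)=1-i(t)r$, $m=i(1)$ and $\pi_i=(1-r)^i$. Since $b(1)>0$, we have $mr<1$.

The function $\lambda-bM$ is constant between drops of $b$. At a drop it changes from $(1-r)M$ to $M$. Hence $\lambda-bM=\lambda(0)/\pi_{i(t)}$, that is, $Q'=1-bQ=\lambda(0)/(\lambda\pi_{i(t)})$. Therefore
$$\Omega:=\int_0^1\frac{dt}{\lambda(t)\pi_{i(t)}}+\frac1{b(1)\pi_m}=\frac{Q(1)}{\lambda(0)}+\frac{1-b(1)Q(1)}{b(1)\lambda(0)}=\frac1{b(1)\lambda(0)}.\tag{5}$$

**Points.** There are $B+1$ cells. For $d\le B$, cell $d$ has type $i_d=i(d/B)$, and we set $v_d=1/(B\lambda(d/B))$. Cell $B+1$ has type $i_{B+1}=m$, and we set $v_{B+1}=1/b(1)$. Cell $d$ has weight $v_d/\pi_{i_d}$, so the cells have total weight $\Omega+o(1)$. Because $(1/\lambda)'=-b/\lambda$, for $d\le B$ we have
$$\sum_{d'=d}^{B+1}(1-i_{d'}r)\,v_{d'}=\int_{d/B}^1\frac b\lambda+1+o(1)=Bv_d+o(1).\tag{6}$$

Let $k=\lfloor\sqrt B\rfloor$. Split cell $d$ into points $(d,j,q)$ of equal weight, where $j\in\mathbb Z_k$ is the *column* and $1\le q\le B-k$. Choose disjoint sets $I_1,\dots,I_m\subseteq\mathbb Z_k$, each of size $\lfloor rk\rfloor$. Write $I_{\le i}=I_1\cup\dots\cup I_i$.

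**Users.** There are three kinds.

- The *hub* $(j,a)$, for $j\in\mathbb Z_k$ and $1\le a\le m$, covers column $j$ in every cell of type at least $a$.
- The *filler* $(s,q)$, for $s\in\mathbb Z_k$ and $1\le q\le B-k$, covers all points $(d,j,q)$ with $j+s\notin I_{\le i_d}$.
- For each $d\le B$ there are $B$ identical *decoys*. They cover cell $d$ and one extra point of weight $\eta/B$, specific to $d$.

**A private lottery.** Choose $s\in\mathbb Z_k$ uniformly. Select all fillers $(s,q)$ and all hubs $(j,a)$ with $j+s\in I_a$. These are at most $B$ users, and they cover every cell. Each hub is selected with probability $\lfloor rk\rfloor/k\le r$, and each filler with probability $1/k\le r$. So $\mathrm{OPT}_r\ge\Omega-o(1)$.

**A typical sample.** Call column $j$ *$i$-free* if none of the hubs $(j,1),\dots,(j,i)$ is sampled. This has probability $\pi_i$, independently across columns. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the following hold for all $0\le i\le m$ and all $s\in\mathbb Z_k$:

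- There are $(\pi_i+o(1))k$ columns that are $i$-free.
- Of these, $((1-ir)\pi_i+o(1))k$ satisfy $j+s\notin I_{\le i}$.
- Every cell $d\le B$ has a sampled decoy.

We follow Greedy on such a sample.

**Greedy first takes hubs.** While only hubs have been chosen, a hub in an untouched column gains at least $1/k$ from cell $B+1$ alone. Every filler and decoy has value $O(1/B)$. So Greedy begins with one hub from each column that has a sampled hub, which takes at most $k$ steps.

The hubs of a column cover nested sets, and Greedy takes one covering the largest sampled set. After this stage all sampled hubs have gain zero. The uncovered points of cell $d$ are exactly those in $i_d$-free columns.

**Greedy then takes only decoys.** Suppose that only decoys have been chosen since the first stage, and that budget remains. Let $d\le B$ be the least index for which no decoy has been chosen. A sampled decoy for $d$ gains $v_d+(\eta+o(1))/B$. All earlier cells are covered, so by (6) any filler gains at most
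$$\frac1{B-k}\sum_{d'=d}^{B+1}\big(1-i_{d'}r+o(1)\big)v_{d'}=v_d+o(1/B).$$
This is strictly smaller, so Greedy chooses another decoy.

Consequently, weight $v_{B+1}-o(1)$ of the last cell is never covered. The total weight is bounded, so atypical samples contribute $o(1)$. By (5),
$$\mathbb Ef(\mathrm{RandGreedy})\le\Omega+\eta-\frac1{b(1)}+o(1)=c(r)\,\Omega+\eta+o(1).$$
Since $\Omega\ge1$, the ratio is at most $c(r)+\eta+o(1)$.

**Embedding in (1).** Fix this instance and call its user set $W_0$. Replace each point $p$ by $\lceil La_p\rceil$ new users, called clients. Put a client at distance $1$ from each user of $W_0$ that covers its point. Put all other distinct pairs at distance $2$, including pairs with the single reference location. This is a metric.

Multiplied by $|W|/L$, the utility (1) equals $f(S\cap W_0)+O(1/L)$ as $L\to\infty$, uniformly over $|S|\le B$. The analysis of typical samples used only strict comparisons of gains, and every chosen gain was positive. For large $L$ it therefore remains valid, and no client is chosen on a typical sample. Taking $\eta=\varepsilon/2$, then $B$ large, and then $L$ large proves part (b). ∎

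## Appendix E: Proof of Theorem 3

**The guarantee.** Take the marginals of an optimal private lottery and increase them to a vector $x$ with $x_w\le r$ and $\sum_wx_w=B$. This is possible because $B\le r|W|$. By submodularity, every set $L$ satisfies
$$\sum_wx_wf(w\mid L)\ge\mathrm{OPT}_r-f(L).\tag{7}$$

Unconditionally, the numbers of copies of the users are independent Poisson variables with mean $r$. Generate the scanning order by independent uniform arrival times, and mark each copy of $w$ with probability $x_w/r$. The number $N$ of marked copies is Poisson with mean $B$. Condition on $N$, on all arrival times, and on the unmarked copies. The identities of the marked copies are then independent, each with law $x/B$.

For $i\le\min(N,B)$, let $X_i$ be the value of $L_i$ just after the $i$th marked copy is processed, and let $X_0=0$. Just before that copy arrives, $L_{i-1}$ is independent of its identity. It also has value at least $X_{i-1}$, since the value at each level never decreases. By (7), under our conditioning,
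$$\mathrm{OPT}_r-\mathbb EX_i\le(1-1/B)(\mathrm{OPT}_r-\mathbb EX_{i-1}).$$
Iterating and then removing the conditioning gives the factor $\kappa_B$.

**The estimate.** We have $\mathbb E(1-1/B)^N=1/e$. Replacing the exponent $N$ by $\min(N,B)$ adds at most $(N-B)_+/(eB)$. By Stirling's formula, $\mathbb E(N-B)_+=B\Pr[N=B]\le\sqrt{B/(2\pi)}$. The stated bound on $\kappa_B$ follows.

**Optimality.** We use a product instance of the kind familiar from welfare lower bounds (Mirrokni, Schapira, and Vondrák 2008). Take $\lceil1/r\rceil$ disjoint classes $W_j$ of $B$ users each, and let
$$f(S)=1-\prod_j\big(1-|S\cap W_j|/B\big).$$
This is a coverage utility. Its points are the equally weighted tuples containing one user from each class, and a tuple is covered by its members. Selecting a uniformly random class shows that $\mathrm{OPT}_r=1$.

As $r\to0$, the size $|\widetilde W|$ converges in law to a Poisson variable with mean $B$. The probability that two sampled users share a class is $O(B^2r)$. Outside this event, the best feasible subset of $\widetilde W$ has value $1-(1-1/B)^{\min(|\widetilde W|,B)}$. Its expected value therefore tends to $\kappa_B$. ∎
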